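\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.3cm,right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\pp{\mathbf{P}}
\def\ee{\mathbf{E}}
\def\dd{\mathrm{d}}
\def\one{\mathbf{1}}
\def\cL{\mathcal{L}}
\begin{document}
\title{On American Put Options with Interactive Volatility:\\ Many Trigger Levels and Finite Maturity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assing and Zhao solved the perpetual American put for a geometric Brownian motion whose parameters change once, when the price first falls to a trigger level. We allow finite maturities, and we let the drift, the volatility and a rate of forced liquidation depend continuously on the price and in an arbitrary Borel way on its running minimum. The coefficients are bounded, the volatility is bounded away from zero, and the drift satisfies a sign condition which holds if it is non-negative or depends on the minimum alone.

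We express the perpetual value through the fundamental solutions of the underlying diffusions and the unique bounded non-negative solution of one first-order differential equation. For every maturity, the prices above the running minimum at which one exercises form an interval, possibly empty. Its upper end is the exercise boundary of the model without further regime changes. At finite maturities its lower end is the unique continuous solution of a Volterra equation, whose input is found recursively for finitely many triggers and as a limit otherwise. We also determine the maturities for which the Assing--Zhao model has a disconnected continuation region.
\end{abstract}

\noindent{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, running minimum, regime switching, American option, free boundary

\vspace{10pt}
\noindent{\it Mathematics Subject Classification (2020)}: Primary 60G40; Secondary 60J60, 91G20

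\section{Introduction and Results}

This paper studies when to exercise a put on an asset whose dynamics change as its price makes new lows.

Falling prices tend to come with higher volatility. Assing and Zhao \cite{AZ} modelled this leverage effect by a geometric Brownian motion which switches to new parameters on first reaching a trigger level, after which the trade is closed at an exponential time. They called this {\it interactive volatility}, found the value of the perpetual put \cite[Theorem 1.6]{AZ}, and discovered that its continuation region can be disconnected. Their theorem needs a single trigger, constant coefficients before and after it, and an infinite maturity, although the trades which motivate it use puts that expire. We remove these three restrictions.

In words, our model is as follows:
\begin{itemize}
\item the price $S$ is observed together with its lowest value so far, $M$;
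\item each value of $M$ selects a drift, a volatility and a liquidation rate, all of which may depend on the current price;
\item the holder may exercise until the maturity $\theta\in(0,\infty]$, and has to exercise if liquidation occurs first.
\end{itemize}

Fix a strike $K>0$, a discount rate $\alpha>0$ and an arbitrary constant $C\ge1$, and put $g(s)=(K-s)^+$. A {\it regime} is a triple $p=(\mu,\sigma,\lambda)$ of continuous functions on $(0,\infty)$ such that
\begin{itemize}
\item[(R1)] $|\mu|\le C$, $\;C^{-1}\le\sigma\le C$ and $0\le\lambda\le C$;
\item[(R2)] for some $\kappa\in(0,K]$, the function $h(s)=\alpha(K-s)+\mu(s)s$ is positive on $(0,\kappa)$ and negative on $(\kappa,K)$.
\end{itemize}
The set of regimes carries the topology of locally uniform convergence. A {\it profile} is a Borel map $m\mapsto p_m=(\mu_m,\sigma_m,\lambda_m)$ from $(0,\infty)$ to this set. Given a profile and $s\ge m>0$, let
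\begin{equation}\label{sde}
\dd S_t=\mu_{M_t}(S_t)S_t\,\dd t+\sigma_{M_t}(S_t)S_t\,\dd B_t,\qquad S_0=s,\qquad M_t=m\wedge\min_{v\le t}S_v .
\end{equation}
This equation has a unique weak solution, and $(S,M)$ is strong Markov (see the Appendix). The liquidation time $\zeta$ is the first time at which $\int_0^t\lambda_{M_v}(S_v)\,\dd v$ exceeds an independent standard exponential variable. The value of the put and its {\it time value} are
\begin{equation}\label{problem}
V(\theta,s,m)=\sup_{\tau\le\theta}\ee_{s,m}\big[e^{-\alpha(\tau\wedge\zeta)}g(S_{\tau\wedge\zeta})\big],
\qquad W(\theta,s,m)=V(\theta,s,m)-g(s).
\end{equation}
Here $\tau$ runs over the stopping times of $(S_t,\one_{\{\zeta\le t\}})$, and the reward is zero if $\tau\wedge\zeta=\infty$. The {\it exercise set} above the running minimum is
\[
D(\theta,m)=\{s>m:\ W(\theta,s,m)=0\}.
\]

\begin{remark}\rm\label{model}
\begin{itemize}
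\item[(i)] The function $h$ is the cost per unit time of delaying exercise in the money. Condition (R2) holds if $\mu\ge0$, and also if $\mu$ is a constant of either sign.
\item[(ii)] A {\it step profile} consists of trigger levels $s_0>\dots>s_{n-1}>0$ and regimes $q_0,\dots,q_n$, with $p_m=q_j$ for $s_j\le m<s_{j-1}$, where $s_{-1}=\infty$ and $s_n=0$. The model of \cite{AZ} is the case
\begin{equation}\label{AZmodel}
n=1,\qquad q_0=(\mu_0,\sigma_0,0),\qquad q_1=(\mu_1,\sigma_1,\lambda)
\end{equation}
with constant entries. Its value before the trigger, $V(s,0,1)$ in the notation of \cite{AZ}, is our $V(\infty,s,s_0)$.
\item[(iii)] Before $\zeta$, any stopping time in (\ref{problem}) agrees with a stopping time of $S$. Integrating out $\zeta$ gives $V=\sup_{\tau\le\theta}\ee_{s,m}G_\tau$, over stopping times of $S$, where
\[
G_t=e^{-Q_t}g(S_t)+\int_0^te^{-Q_v}\lambda_{M_v}(S_v)g(S_v)\,\dd v,\qquad
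Q_t=\int_0^t\big(\alpha+\lambda_{M_v}(S_v)\big)\,\dd v .
\]
Note that $0\le G\le K$. Let $L$ be the local time of $S$ at $K$. By Tanaka's formula, $G-A$ is an $L^2$-bounded martingale, where
\[
A_t=\int_0^te^{-Q_v}\Big(\tfrac12\,\dd L_v-h_{M_v}(S_v)\one_{\{S_v<K\}}\,\dd v\Big).
\]
By the general theory recalled in Section \ref{proofs}, the possibly infinite time
\[
\tau^*=\inf\{t\ge0:\ W(\theta-t,S_t,M_t)=0\}
\]
is optimal. So the task is to find $W$ and its zeros.
\end{itemize}
\end{remark}

We first record what happens if a single regime $p$ is in force for ever. We then write $X$ for the price, $\ee_s$ for its expectation, $\tau_x$ for its hitting time of $x$, and $W^p(\theta,s)$ for the time value. Under $\ee_s$, the functionals $Q$ and $A$ are computed along $X$ with the coefficients of $p$. Let $\psi$ and $\phi$ be the increasing and the decreasing positive solution of
\[
\cL f:=\tfrac12\sigma^2s^2f''+\mu sf'-(\alpha+\lambda)f=0,\qquad f(K)=1 .
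\]
Put $\omega=\psi'\phi-\psi\phi'$ and, for $s,c\in(0,K]$,
\begin{equation}\label{R}
k(z)=\frac{2h(z)}{\sigma^2(z)z^2\omega(z)},\qquad
R(s,c)=\int_c^sk(z)\big(\psi(s)\phi(z)-\phi(s)\psi(z)\big)\,\dd z .
\end{equation}
Thus $R(\cdot,c)$ solves $\cL f=h$ with $f(c)=f'(c)=0$. For $s>K$ we set $R(s,c)=R(K,c)\phi(s)$.

\begin{proposition}\label{one}
Let $p$ be a regime.
\begin{itemize}
\item[(i)] The equation
\begin{equation}\label{beq}
\omega(K)\int_b^Kk(z)\phi(z)\,\dd z=1
\end{equation}
has exactly one root $b_p\in(0,K)$. It satisfies $b_p<\kappa$, and $W^p(\infty,s)=R(s,b_p)\one_{\{s\ge b_p\}}$.
\item[(ii)] For $\theta>0$, the zero set of $W^p(\theta,\cdot)$ is an interval $(0,b_p(\theta)]$. With $b_p(0)=\kappa$, the function $b_p(\cdot)$ is continuous and strictly decreasing on $[0,\infty]$. On $(0,\infty)$ it is the only continuous function $c$ with values in $(0,\kappa)$ such that
\[
\ee_{c(\theta)}\int_0^\theta\one_{\{X_t>c(\theta-t)\}}\,\dd A_t=0\qquad\text{for all }\theta\in(0,\infty).
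\]
\end{itemize}
\end{proposition}

For $m<b_p$, the function $R(m,\cdot)$ increases strictly from $0$ on $[m,b_p]$. So, for $r\ge0$, there is a unique $a_p(m,r)\in[m,b_p]$ with
\[
R\big(m,a_p(m,r)\big)=r\wedge R(m,b_p).
\]
For $m\ge b_p$ put $a_p(m,r)=b_p$. Finally, with an oriented integral, define
\begin{equation}\label{F}
F_p(m,r)=\frac{\phi'(m)}{\phi(m)}\,r-\one_{\{m<K\}}\frac{\omega(m)}{\phi(m)}\int_m^{a_p(m,r)}k(z)\phi(z)\,\dd z .
\end{equation}

The next two theorems are our main results. The first solves the perpetual problem.

\begin{theorem}\label{perp}
Take any profile, so that (R1) and (R2) hold for each $p_m$, and put $w(m)=W(\infty,m,m)$.
\begin{itemize}
\item[(i)] The function $w$ is the only bounded, non-negative, locally absolutely continuous solution of
\begin{equation}\label{ode}
w'(m)=F_{p_m}\big(m,w(m)\big)\qquad\text{for almost every }m>0.
\end{equation}
It vanishes on $(0,m_0]$, where $m_0=\inf_mb_{p_m}>0$.
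\end{itemize}
Now fix $m$, let $R$ and $\phi$ belong to the regime $p_m$, and write $b=b_{p_m}$ and $a=a_{p_m}(m,w(m))$.
\begin{itemize}
\item[(ii)] If $m<b$ and $w(m)\le R(m,b)$, then $D(\infty,m)=[a,b]\setminus\{m\}$ and
\[
W(\infty,s,m)=\begin{cases}R(s,a)&:\quad m\le s\le a,\\ 0&:\quad a\le s\le b,\\ R(s,b)&:\quad s\ge b.\end{cases}
\]
\item[(iii)] In all other cases $D(\infty,m)=\emptyset$ and
\[
W(\infty,s,m)=R(s,b)+\big(w(m)-R(m,b)\big)\frac{\phi(s)}{\phi(m)},\qquad s\ge m .
\]
\end{itemize}
\end{theorem}

The second treats finite maturities.

\begin{theorem}\label{fin}
Take any profile and fix $m>0$. Let $X$, $h$, $\kappa$, $R$ and $b(\cdot)=b_p(\cdot)$ belong to the regime $p=p_m$, and put $r(\theta)=W(\theta,m,m)$.
\begin{itemize}
\item[(i)] If $m\ge\kappa$, then $D(\theta,m)=\emptyset$ for all $\theta>0$. If $m<\kappa$, there are $\theta_*\in(0,\infty]$ and a continuous non-decreasing function $a$ on $[0,\theta_*]$, with $a(0)=m$, such that
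\[
D(\theta,m)=\begin{cases}[a(\theta),b(\theta)]\setminus\{m\}&:\quad 0<\theta\le\theta_*,\\ \emptyset&:\quad\theta>\theta_*.\end{cases}
\]
In this case, moreover:
\begin{itemize}
\item[(a)] $a<b$ on $[0,\theta_*)$, and $a(\theta_*)=b(\theta_*)$ if $\theta_*<\infty$;
\item[(b)] for $\theta\le\theta_*$, we have $a(\theta)>m$ if and only if $r(\theta)>0$, and $W(\theta,s,m)=W^p(\theta,s)$ for all $s\ge a(\theta)$;
\item[(c)] $\theta_*=\infty$ if and only if $m\le b_p$ and $w(m)\le R(m,b_p)$.
\end{itemize}
\item[(ii)] For all finite $\theta$ and $s\ge m$,
\begin{equation}\label{rep}
W(\theta,s,m)=\ee_s\big[e^{-Q_{\tau_m}}r(\theta-\tau_m);\,\tau_m<\theta\big]
+\ee_s\int_0^{\theta\wedge\tau_m}\one_{\{X_t\notin D(\theta-t,m)\}}\,\dd A_t .
\end{equation}
If $m<\kappa$ and $\theta_0\in(0,\theta_*]$ is finite, then $a$ is the only continuous $c:[0,\theta_0]\to[m,\kappa]$ such that, for all $\theta\in(0,\theta_0]$,
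\begin{equation}\label{volt}
\ee_{c(\theta)}\big[e^{-Q_{\tau_m}}r(\theta-\tau_m);\,\tau_m<\theta\big]
=\ee_{c(\theta)}\int_0^{\theta\wedge\tau_m}e^{-Q_t}h(X_t)\one_{\{X_t<c(\theta-t)\}}\,\dd t .
\end{equation}
\item[(iii)] For a step profile and all $\theta\in[0,\infty]$,
\begin{equation}\label{rec}
W(\theta,m,m)=\begin{cases}W^{q_n}(\theta,m)&:\quad m\le s_{n-1},\\ W(\theta,m,s_j)&:\quad s_j\le m\le s_{j-1},\ \ 0\le j<n.\end{cases}
\end{equation}
Every profile is an almost everywhere limit of step profiles. Along any such sequence, the functions $W(\cdot,m,m)$ of the step profiles converge to $r$ uniformly on $[0,\infty]$.
\end{itemize}
\end{theorem}

For a step profile, Theorem \ref{fin} determines $W$ in finitely many stages. At the lowest trigger, $r=W^{q_n}(\cdot,s_{n-1})$. One solves (\ref{volt}) forward in $\theta$ until the solution meets $b$. Then (\ref{rep}) and (\ref{rec}) give $r$ at the next trigger, and so on.

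Our last theorem draws two consequences for the shape of the exercise region.

\begin{theorem}\label{cons}
\begin{itemize}
\item[(i)] For a step profile with $n$ triggers and any $\theta\in(0,\infty]$, the set $\{s:W(\theta,s,s)=0\}$ has at most $n+1$ components. This bound is sharp: if $q_j=(\alpha,\sigma_j,0)$ with any constants $0<\sigma_0<\dots<\sigma_n$, then the triggers can be placed so that there are $n+1$ components for all sufficiently large $\theta$, including $\theta=\infty$.
\item[(ii)] In the model (\ref{AZmodel}), write $b_j(\cdot)=b_{q_j}(\cdot)$. The continuation set before the trigger, $(s_0,\infty)\setminus D(\theta,s_0)$, is disconnected for some maturity $\theta$ if and only if
\begin{equation}\label{crit}
b_1(\theta')<s_0<b_0(\theta')\qquad\text{for some }\theta'\in(0,\infty).
\end{equation}
It is then disconnected exactly for $\theta_1<\theta\le\theta_*$, where $\theta_1=\inf\{\theta>0:b_1(\theta)<s_0\}$.
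\item[(iii)] In the model (\ref{AZmodel}), fix $\sigma_1>\sigma_0$, $\mu_0>0$ and any $\mu_1$ and $\lambda$. For all $s_0<K$ close enough to $K$, condition (\ref{crit}) holds although $D(\infty,s_0)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
\begin{itemize}
\item[(i)] In the model (\ref{AZmodel}), Proposition \ref{one}(i) and Theorem \ref{perp} give the value function of \cite[Theorem 1.6]{AZ}. Our cases (ii) and (iii) are their cases (iv) and (iii), except that they assign the borderline $w(m)=R(m,b)$, where the two formulae agree, to the other side. This dichotomy is their idea. What Theorem \ref{perp} adds is equation (\ref{ode}), which links all levels of the minimum without any regularity of the profile. To our knowledge, the finite maturity results are new even for (\ref{AZmodel}).
\item[(ii)] We claim no novelty for Proposition \ref{one}. For constant coefficients, part (i) goes back to McKean \cite{McK} when $\lambda=0$, and to \cite{GZ,AZ} when $\lambda>0$; see \cite{DK} for general diffusions. In the Black--Scholes model, part (ii) is known from the work of Jacka \cite{J91} and Peskir \cite{P}. We include a proof in the generality needed here.
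\item[(iii)] The closest work on continuously changing regimes is by Gapeev and Rodosthenous \cite{GR1,GR2}. In \cite{GR1} they study perpetual puts and calls with $C^1$ coefficients depending on the running maximum and the maximum drawdown, and they take the exercise rule to be one-sided. Their call problem without drawdown is the mirror image of a special case of ours, and the linear equation they integrate corresponds to (\ref{ode}) with $a_p$ replaced by $b_p$. Section \ref{disc} shows that one-sided rules do not suffice in our problem, even for smooth profiles. The idea of first finding the value on the diagonal and then solving one-dimensional problems appears in Egami and Oryu \cite{EO}, for a fixed diffusion and a reward depending on its maximum.
\item[(iv)] Two exercise boundaries also occur under negative discounting \cite{BDS,DPT}. Here the discount rate is positive, and the lower boundary is caused by the change of regime. In the proofs, our uniqueness arguments for the integral equations adapt Peskir's \cite{P}, Lemma \ref{dec} follows an idea of Jacka \cite{J93}, and the scale used for Theorem \ref{cons}(iii) comes from \cite{BBRS}.
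\item[(v)] For a finite maturity and a profile which is not a step profile, we obtain $r$ only as the limit in Theorem \ref{fin}(iii), with no rate of convergence. Parts (i) and (ii) of that theorem hold exactly for every profile.
\end{itemize}
\end{remark}

\section{Proofs}\label{proofs}

We use the following general result. Suppose that a bounded reward process is a continuous function of a continuous strong Markov process with Borel transition function, and that it has a limit at infinity. Then its Snell envelope is the value function evaluated along the process \cite{ELM}. The envelope is a martingale up to the first time it equals the reward, and that time is optimal \cite[Appendix D]{KS}.

We apply this to $G$, adding $t$, $Q_t$ and the integral in $G_t$ to the state. By Remark \ref{model}(iii),
\begin{equation}\label{snell}
e^{-Q_t}W(\theta-t,S_t,M_t)+A_t,\qquad t\le\theta,
\end{equation}
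is a supermartingale, and a martingale up to $\tau^*$. Clearly $0\le W\le K$, $W(0,\cdot,\cdot)=0$, and $W$ is non-decreasing in $\theta$. By Lemma A.1, $W(\cdot,\cdot,m)$ is continuous on $[0,\infty]\times[m,\infty)$.

Fix a regime $p$. The following facts about $X$ are standard under (R1); see \cite{BS,SV}. The expectation $\ee_se^{-Q_{\tau_x}}$ equals $\psi(s)/\psi(x)$ for $s\le x$ and $\phi(s)/\phi(x)$ for $s\ge x$. For $t>0$, the variable $X_t$ has a density. The probability of leaving a fixed neighbourhood of $X_0$ by time $t$ is $o(t)$ as $t\downarrow0$. On a bounded time interval, $X$ stays with positive probability in any tube around a positive continuous path starting at $X_0$ (the support theorem).

Let $J$ be an interval which is closed in $(0,\infty)$, and let $\tau_J\le\infty$ be the first time at which $X$ is at an end point of $J$. Call a bounded continuous function $u:[0,\infty]\times J\to[0,\infty)$ a {\it supersolution} on $J$ if, for all $\theta$ and $s\in J$, the process
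\[
Z^u_t=e^{-Q_t}u(\theta-t,X_t)+A_t,
\]
stopped at $\theta\wedge\tau_J$, is a $\pp_s$-supermartingale. Call it a {\it solution} if, in addition, this process is a martingale up to the first zero of $u(\theta-t,X_t)$. Both properties pass to subintervals.

By (\ref{snell}), $W^p$ is a solution on $(0,\infty)$. If $p_m=p$, then $W(\cdot,\cdot,m)$ is a solution on $[m,\infty)$, because the regime does not change before $S$ reaches $m$. By (R2), the zero function is a solution on $(0,\kappa]$.

\begin{lemma}\label{comp}
Let $u$ be a solution and $\tilde u$ a supersolution on $J$. If $u(0,\cdot)=0$ or $\theta=\infty$, then
\[
(u-\tilde u)(\theta,s)\le\ee_s\big[e^{-Q_{\tau_J}}(u-\tilde u)^+(\theta-\tau_J,X_{\tau_J});\,\tau_J<\theta\big],\qquad s\in J.
\]
\end{lemma}
\begin{proof}
Let $\rho$ be the minimum of $\theta$, $\tau_J$ and the first zero of $u(\theta-t,X_t)$. Up to $\rho$, the process $Z^u-Z^{\tilde u}$ is a bounded submartingale. It tends to zero on $\{\rho=\infty\}$, and its value at a finite $\rho$ is non-positive unless $\rho=\tau_J<\theta$.
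\end{proof}

\subsection{Proof of Proposition \ref{one}(i) and Theorem \ref{perp}}

We start with bounds which are uniform over regimes. By (R1), there is $\delta\in(0,1)$, depending only on $\alpha$ and $C$, with $\cL s^{\pm\delta}\le0\le\cL s^{\pm1/\delta}$. Optional stopping at $\tau_x$ gives
\[
(s/x)^{1/\delta}\le\frac{\psi(s)}{\psi(x)}\le(s/x)^{\delta}\quad(s\le x),\qquad
(s/x)^{-1/\delta}\le\frac{\phi(s)}{\phi(x)}\le(s/x)^{-\delta}\quad(s\ge x).
\]
Differentiating at $s=x$, we obtain
\begin{equation}\label{delta}
\delta\le s\psi'/\psi\le1/\delta,\qquad\delta\le-s\phi'/\phi\le1/\delta .
\end{equation}
Now
\[
k(z)\phi(z)=\frac{2h(z)}{\sigma^2(z)\,z\,\psi(z)}\Big(\frac{z\psi'(z)}{\psi(z)}-\frac{z\phi'(z)}{\phi(z)}\Big)^{-1}.
\]
Hence, uniformly over regimes, $k\phi$ is bounded on compact subsets of $(0,K]$, and it is at least a positive multiple of $1/z$ near $0$. So the left-hand side of (\ref{beq}) tends to infinity as $b\downarrow0$, uniformly over regimes. By (R2), it is strictly decreasing on $(0,\kappa]$ and non-positive on $[\kappa,K]$. Therefore (\ref{beq}) has exactly one root $b=b_p$, this root is below $\kappa$, and $\inf_pb_p>0$.

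Differentiation of (\ref{R}) gives
\begin{equation}\label{key}
\partial_s\frac{R(s,c)}{\phi(s)}=\frac{\omega(s)}{\phi(s)^2}\int_c^sk\phi\,\dd z,\qquad s<K.
\end{equation}
For $c=b$, the integral increases from $0$ on $[b,\kappa]$, and then decreases to $1/\omega(K)>0$. Thus $R(\cdot,b)/\phi$ is strictly increasing on $[b,K]$ and constant afterwards. Also, $\partial_sR(\cdot,b)$ jumps by $-1$ at $K$, so that $g+R(\cdot,b)$ is $C^1$. Directly from (\ref{R}), we have $R(s,c)>0$ for $s<c\le b$.

\medskip\noindent{\it Verification of the formulae.}
Let $p=p_m$, and let $U(s)$ be the expression claimed for $W(\infty,s,m)$ in Theorem \ref{perp}(ii) or (iii). Then $U(m)=w(m)$. In case (ii), $U$ is positive outside $[a,b]$.

In case (iii), $U$ is positive on $(m,\infty)$. For $m<b$ this follows from $w(m)>R(m,b)$. For $b\le m<K$ it follows from the monotonicity of $R(\cdot,b)/\phi$. For $m\ge K$ it follows from $w(m)=V(\infty,m,m)>0$.

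In both cases $g+U$ is $C^1$ and piecewise $C^2$, and $U$ and $sU'$ are bounded. Away from finitely many points, $\cL(g+U)+\lambda g$ equals $-h\one_{[a,b]}\le0$ in case (ii), and $0$ in case (iii). By It\^o's formula, $U$ is a solution on $[m,\infty)$ which does not depend on $\theta$. Lemma \ref{comp}, applied in both directions with $\theta=\infty$, gives $W(\infty,\cdot,m)=U$. This proves (ii) and (iii).

The same argument on $(0,\infty)$, with $U=R(\cdot,b)\one_{[b,\infty)}$, completes the proof of Proposition \ref{one}(i).

\medskip\noindent{\it Equation (\ref{ode}) for step profiles.}
We claim that each of the above functions $U$ satisfies
\begin{equation}\label{flow}
U'(s)=F_p\big(s,U(s)\big),\qquad s\ne K .
\end{equation}
For $s>K$ this holds because $U$ is a multiple of $\phi$. For $s<K$, (\ref{key}) gives
\[
U'(s)=\frac{\phi'(s)}{\phi(s)}U(s)-\frac{\omega(s)}{\phi(s)}\int_s^ck\phi\,\dd z,
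\]
where $c=a$ on the piece $[m,a]$ of case (ii), $c=s$ on the piece where $U$ vanishes, and $c=b$ otherwise. In the first two situations, $s\le c\le b$ and $U(s)=R(s,c)$. In the third, either $s\ge b$ or $U(s)>R(s,b)$. So $c=a_p(s,U(s))$ in all of them, which proves (\ref{flow}).

Next we prove (\ref{rec}). Let $s_j\le m\le s_{j-1}$, and start (\ref{sde}) from $(m,m)$ and from $(m,s_j)$. A price started at its minimum falls below it immediately. So in both cases the regime $q_j$ is in force at almost all times until $S$ hits $s_j$, and from then on the two minima agree. Uniqueness in law gives the second line of (\ref{rec}), and the first follows in the same way.

Consequently, for a step profile, $w$ coincides between consecutive triggers with one of the functions $U$ for the regime in force there. By (\ref{flow}), it solves (\ref{ode}).

\begin{lemma}\label{Fcont}
For fixed $m$, the function $F_p(m,r)$ is continuous in $(p,r)$. It is bounded when $m$ ranges over a compact subset of $(0,\infty)$, $r$ over $[0,K]$, and $p$ over all regimes.
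\end{lemma}
\begin{proof}
Boundedness follows from (\ref{delta}) and $\inf_pb_p>0$. Let $p^i\to p$ and $r_i\to r$. By (\ref{delta}), the sequence $\phi_i'(K)$ is bounded. Along any subsequence on which it converges, $\phi_i$ converges locally in $C^1$ to a solution of $\cL f=0$ with $f(K)=1$. The limit is positive and decreasing by (\ref{delta}), so it is $\phi$. Hence $\phi_i\to\phi$ locally in $C^1$, and likewise $\psi_i\to\psi$. It follows that $k_i\to k$ and $R_i\to R$ locally uniformly.

The left-hand side of (\ref{beq}) is greater than $1$ below $b_p$ and less than $1$ above it, so $b_{p^i}\to b_p$. Put $a_i=a_{p^i}(m,r_i)$. If $m\ge b_p$, then $a_i\to b_p$, because $m\wedge b_{p^i}\le a_i\le b_{p^i}$. If $m<b_p$, then every limit point $c$ of $(a_i)$ lies in $[m,b_p]$ and satisfies $R(m,c)=r\wedge R(m,b_p)$. In both cases $a_i\to a_p(m,r)$, and continuity follows from (\ref{F}).
\end{proof}

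\noindent{\it Equation (\ref{ode}) for general profiles.}
By Lemma A.1, there are step profiles with $p^i_m\to p_m$ for almost every $m$, and their functions $w_i$ converge to $w$ everywhere. We have
\[
w_i(y)-w_i(x)=\int_x^yF_{p^i_m}\big(m,w_i(m)\big)\,\dd m,\qquad0<x<y .
\]
Lemma \ref{Fcont} and dominated convergence give the same identity for $w$ and the given profile. So $w$ is locally absolutely continuous and solves (\ref{ode}).

For uniqueness, note that $a_p(m,r)$ is non-decreasing in $r$ and that $k>0$ on $(0,b_p]$. With (\ref{delta}), this gives
\[
F_p(m,r)-F_p(m,r')\le-\delta\,(r-r')/m\qquad\text{for }r\ge r'\ge0 .
\]
If $\tilde w$ is another bounded non-negative solution, then $m^\delta|w(m)-\tilde w(m)|$ is therefore non-increasing. It tends to $0$ as $m\downarrow0$, so it vanishes. Finally, $F_{p_m}(m,0)=0$ for $m\le m_0$, and the same argument on $(0,m_0]$ shows that $w=0$ there. \qed

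\subsection{Proof of Proposition \ref{one}(ii)}

The next two lemmas also serve for Theorem \ref{fin}. In them, either $u=W(\cdot,\cdot,m)$ and $p=p_m$, or $u=W^p$, $m=0$ and $\tau_m=\infty$. We write $D(\theta)=\{s>m:u(\theta,s)=0\}$. These sets decrease as $\theta$ grows.

\begin{lemma}\label{geo}
\begin{itemize}
\item[(i)] If $\theta>0$ and $s\in D(\theta)$, then $s<K$ and $s\le\kappa$.
\item[(ii)] If $\theta>0$ and $u(\theta,x)=u(\theta,y)=0$ with $m\le x<y$, then $u=0$ on $[0,\theta]\times[x,y]$.
\item[(iii)] If $0\le\theta<\infty$ and $u(\theta,\cdot)=0$ on a non-empty open interval $I\subset(m,\kappa)$, then $D(\theta')$ meets $I$ for some $\theta'>\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The price has a positive probability of being below $K$ before maturity, so $V>0$ and hence $s<K$. If $\kappa<s<K$, then $A$ increases strictly until $X$ leaves a small neighbourhood of $s$. The supermartingale property would then give $u(\theta,s)>0$.

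(ii) By monotonicity, $u$ vanishes on $[0,\theta]\times\{x,y\}$, and $y\le\kappa$ by (i). Apply Lemma \ref{comp} on $[x,y]$ with $\tilde u=0$.

(iii) Suppose not. Shrink $I$ so that $h\ge\varepsilon>0$ on it. Take $s\in I$, and let $\rho$ be the exit time from $I$. For the maturity $\theta+t$, the process $Z^u$ is a martingale up to $t\wedge\rho$. Hence
\[
0\le u(\theta+t,s)\le K\,\pp_s(\rho\le t)-\varepsilon te^{-(\alpha+C)t}\,\pp_s(\rho>t).
\]
As $\pp_s(\rho\le t)=o(t)$, the right-hand side is negative for small $t$, a contradiction.
\end{proof}

\begin{lemma}\label{dec}
For finite $\theta$, the process
\[
e^{-Q_t}u(\theta-t,X_t)+\int_0^t\one_{\{X_v\notin D(\theta-v)\}}\,\dd A_v,
\]
stopped at $\theta\wedge\tau_m$, is a martingale.
\end{lemma}
\begin{proof}
All processes below are stopped at $\theta\wedge\tau_m$. Let $Z^u=N-\Gamma$ be the Doob--Meyer decomposition, with $N$ a continuous martingale and $\Gamma$ continuous and non-decreasing. Put
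\[
A^-_t=\int_0^te^{-Q_v}h(X_v)\one_{\{X_v<\kappa\}}\,\dd v,\qquad A^+=A+A^-,\qquad Y=Z^u+A^- .
\]
Both $A^-$ and $A^+$ are non-decreasing. Let $\rho$ be the first zero of $u(\theta-t,X_t)$. On $\{\rho\le t\}$ we have $Y_\rho=A^+_\rho\le Y_t$, and therefore
\[
u(\theta,s)=\ee_sZ^u_{t\wedge\rho}\le\ee_sY_{t\wedge\rho}\le\ee_sY_t .
\]
By the Markov property, $Y$ is a submartingale. So $A^--\Gamma$ is non-decreasing, and $\Gamma$ is absolutely continuous.

The martingale property of $Z^u$, applied from each rational time, shows that $\Gamma$ does not grow while $u(\theta-t,X_t)>0$. While $(\theta-t,X_t)$ lies in the interior of $\{u=0\}$, we have $\dd Z^u=\dd A$. On such time intervals $N$ has finite variation, hence is constant, and $\dd\Gamma=-\dd A$.

It remains to discard the other times. By Lemma \ref{geo}(ii), the sets $D(\theta')$ are nested intervals. Their end points are monotone in $\theta'$, and so have at most countably many discontinuities. Hence, for all but countably many $\theta'$, at most two points $s\in D(\theta')$ are such that $(\theta',s)$ is not interior to $\{u=0\}$. Since $X_t$ has a density, the remaining times almost surely form a Lebesgue null set. This set is not charged by $\Gamma$. Nor is it charged by $A$, because $K\notin D(\theta')$ for $\theta'>0$. Thus $\dd\Gamma_t=-\one_{\{X_t\in D(\theta-t)\}}\dd A_t$, and the process in the lemma is $N$.
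\end{proof}

Now take $u=W^p$. For $\theta>0$, the set $D(\theta)$ contains $D(\infty)=(0,b_p]$. By Lemma \ref{geo}(i,ii), it is an interval $(0,b(\theta)]$ with $b(\theta)\le\kappa$. The function $b$ is non-increasing. It is left-continuous on $(0,\infty]$ because $u$ is continuous. With $b(0)=\kappa$, it is right-continuous on $[0,\infty)$, since otherwise $I=(b(\theta+),b(\theta))$ would contradict Lemma \ref{geo}(iii).

Suppose that $b$ takes a constant value $x$ on $[\theta,\theta+2\varepsilon]$, where $\theta,\varepsilon>0$. Apply Lemma \ref{dec} up to time $\varepsilon$ for the maturities $\theta+2\varepsilon$ and $\theta+\varepsilon$, and subtract. The integrals cancel, leaving
\[
0=\ee_x\Big[e^{-Q_\varepsilon}\big(u(\theta+\varepsilon,X_\varepsilon)-u(\theta,X_\varepsilon)\big)\Big].
\]
The integrand is non-negative. For $s>K$, Lemma \ref{dec} gives
\[
u(\theta,s)=\ee_s\big[e^{-Q_{\tau_K}}u(\theta-\tau_K,K);\,\tau_K<\theta\big].
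\]
This is strictly increasing in $\theta$ by the support theorem, since $u(\cdot,K)$ is non-decreasing and positive on $(0,\infty)$. So the integrand is positive on $\{X_\varepsilon>K\}$, a contradiction. Hence $b$ is strictly decreasing.

By Lemma \ref{dec},
\begin{equation}\label{rep0}
W^p(\theta,s)=\ee_s\int_0^\theta\one_{\{X_t>b(\theta-t)\}}\,\dd A_t,
\end{equation}
so $b$ solves the integral equation. Let $c$ be any solution in the stated class, and let $\Psi(\theta,s)$ be the right-hand side of (\ref{rep0}) with $c$ in place of $b$. For stopping times $\rho\le\theta$, the strong Markov property gives
\begin{equation}\label{psi}
\Psi(\theta,s)=\ee_s\Big[e^{-Q_\rho}\Psi(\theta-\rho,X_\rho)+\int_0^\rho\one_{\{X_t>c(\theta-t)\}}\,\dd A_t\Big].
\end{equation}
Here and below, write $\rho_c=\theta\wedge\inf\{t<\theta:X_t=c(\theta-t)\}$ for a curve $c$. Taking $\rho=\rho_c$ shows that $\Psi=0$ for $s\le c(\theta)$, and that $\Psi=\ee_sA_{\rho_c}$ otherwise. In either case $\Psi\le W^p$.

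If $c(\theta)<b(\theta)$, take $s=c(\theta)$ and $\rho=\rho_b$ in (\ref{psi}). The first term is non-positive. The second has negative expectation, by (R2) and the support theorem. This contradicts $\Psi(\theta,c(\theta))=0$, so $c\ge b$. Since $A$ decreases while $X<\kappa$, comparison with (\ref{rep0}) now gives $\Psi\ge W^p$. Thus $W^p(\theta,c(\theta))=0$, and $c=b$. \qed

\subsection{Proof of Theorem \ref{fin}}

Let $u=W(\cdot,\cdot,m)$ and $p=p_m$. The next lemma shows that, above an exercise point, the regimes at lower levels of the minimum have no effect.

\begin{lemma}\label{screen}
If $\theta>0$ and $x\in D(\theta)$, then $x\le b(\theta)$, and $u=W^p$ on $[0,\theta]\times[x,\infty)$.
\end{lemma}
\begin{proof}
We have $x\le\kappa$ by Lemma \ref{geo}(i). Apply Lemma \ref{comp} to the solution $W^p$ twice: first on $[m,\infty)$ with the supersolution $u$, then on $(0,x]$ with the supersolution $0$. As $u\ge0$, $u(\theta,x)=0$, and $W^p$ is non-decreasing in $\theta$, we get
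\[
W^p(\theta,x)\le W^p(\theta,m)\le\frac{\psi(m)}{\psi(x)}\,W^p(\theta,x).
\]
Since $\psi(m)<\psi(x)$, this forces $W^p(\theta,x)=0$. So both $u$ and $W^p$ vanish on $[0,\theta]\times\{x\}$. Lemma \ref{comp} on $[x,\infty)$, applied in both directions, finishes the proof.
\end{proof}

\noindent{\it Proof of (i).}
For $m\ge\kappa$, use Lemma \ref{geo}(i). Let $m<\kappa$, and put $\theta_*=\sup\{\theta:D(\theta)\ne\emptyset\}$. This is positive by Lemma \ref{geo}(iii) with $\theta=0$.

For $0<\theta<\theta_*$ set $a(\theta)=\inf D(\theta)$, and set $a(0)=m$. For these $\theta$, Lemmas \ref{geo}(ii) and \ref{screen} show that the zero set of $u(\theta,\cdot)$ in $[m,\infty)$ is $[a(\theta),b(\theta)]$, and that $u(\theta,\cdot)=W^p(\theta,\cdot)$ on $[a(\theta),\infty)$. The function $a$ is non-decreasing. It is left-continuous because $u$ is continuous. It is right-continuous, since otherwise $I=(a(\theta),a(\theta+))$ would contradict Lemma \ref{geo}(iii).

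Define $a(\theta_*)=a(\theta_*-)$. By continuity and monotonicity of $u$, both statements about $u(\theta,\cdot)$ extend to $\theta=\theta_*$. This proves the formula for $D(\theta,m)$ and (b).

For $\theta<\theta'<\theta_*$ we have $a(\theta)\le a(\theta')\le b(\theta')<b(\theta)$. If $\theta_*<\infty$ and $a(\theta_*)<b(\theta_*)$, then Lemma \ref{geo}(iii) contradicts the definition of $\theta_*$. This proves (a).

If $\theta_*=\infty$, then $b_p\ge m$ and $u(\infty,b_p)=0$. When $b_p=m$, this says that $w(m)=0=R(m,b_p)$. When $b_p>m$, Theorem \ref{perp} gives $w(m)\le R(m,b_p)$. Conversely, assume the two inequalities in (c). If $m<b_p$, then $D(\infty)\ne\emptyset$ by Theorem \ref{perp}(ii). If $m=b_p$, then $u$ and $W^p$ both vanish at $s=m$, so they coincide by Lemma \ref{comp}. Hence $D(\theta)=(m,b(\theta)]\ne\emptyset$ for every finite $\theta>0$. This proves (c).

\medskip\noindent{\it Proof of (ii).}
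Formula (\ref{rep}) follows from Lemma \ref{dec}. Let $m<\kappa$, and consider $d=u-W^p$ on $[0,\theta_0]\times[m,\infty)$. By (i), we have $d(\theta,m)=r(\theta)$, $d>0$ for $m\le s<a(\theta)$, and $d=0$ for $s\ge a(\theta)$. For continuous $c:[0,\theta_0]\to[m,\kappa]$, define
\[
\Phi^c(\theta,s)=\ee_s\big[e^{-Q_{\tau_m}}r(\theta-\tau_m);\,\tau_m<\theta\big]
-\ee_s\int_0^{\theta\wedge\tau_m}e^{-Q_t}h(X_t)\one_{\{X_t<c(\theta-t)\}}\,\dd t .
\]
Subtracting the martingales of Lemma \ref{dec} for $u$ and for $W^p$ gives $d=\Phi^a$. In particular $\Phi^a(\theta,a(\theta))=0$, which is (\ref{volt}).

Now let $c$ solve (\ref{volt}). For stopping times $\rho\le\theta\wedge\tau_m$,
\begin{equation}\label{phi}
\Phi^c(\theta,s)=\ee_s\Big[e^{-Q_\rho}\Phi^c(\theta-\rho,X_\rho)-\int_0^\rho e^{-Q_t}h(X_t)\one_{\{X_t<c(\theta-t)\}}\,\dd t\Big],
\end{equation}
and the same identity holds with $a$ in place of $c$. For $s\ge c(\theta)$, the choice $\rho=\rho_c$ gives $\Phi^c=0\le d$. For $s<c(\theta)$, take $\rho=\rho_c\wedge\tau_m$ in both identities. At time $\rho$, either $\Phi^c$ is zero or both functions equal $r$. Before $\rho$, we have $h(X_t)>0$, and the indicator belonging to $c$ equals one. Hence $\Phi^c\le d$ everywhere.

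If $c(\theta)>a(\theta)$ for some $\theta>0$, take $s=c(\theta)$ and $\rho=\rho_a$ in (\ref{phi}). The first term is non-positive, because $\Phi^c\le d$. The integral has positive expectation by the support theorem. This contradicts $\Phi^c(\theta,c(\theta))=0$, so $c\le a$. The definition of $\Phi^c$ then gives $\Phi^c\ge\Phi^a=d$. Thus $d(\theta,c(\theta))=0$ for $\theta>0$, and so $c=a$.

\medskip\noindent{\it Proof of (iii).}
Identity (\ref{rec}) was proved in Section 2.1, and the remaining assertions are part of Lemma A.1. \qed

\subsection{Proof of Theorem \ref{cons}}

\noindent{\it Proof of (i).}
The triggers divide $(0,\infty)$ into $n+1$ intervals. By (\ref{rec}) and Lemma \ref{geo}(ii), the zeros of $s\mapsto W(\theta,s,s)$ in each of them form an interval, possibly empty. This gives the bound.

For $q_j=(\alpha,\sigma_j,0)$, equation (\ref{beq}) gives $b_j:=b_{q_j}=2\alpha K/(2\alpha+\sigma_j^2)$, so that $b_0>\dots>b_n$. Write $R_j$ for the function $R$ of $q_j$, and put $s_j=b_{j+1}+\varepsilon$. For small $\varepsilon>0$ and all $j<n$,
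\[
s_j<b_j\qquad\text{and}\qquad0<R_{j+1}(s_j,b_{j+1})<R_j(s_j,b_j),
\]
because the last two quantities tend to $0$ and to $R_j(b_{j+1},b_j)>0$ as $\varepsilon\downarrow0$.

We claim that $w(s_j)=R_{j+1}(s_j,b_{j+1})$. For $j=n-1$ this follows from (\ref{rec}) and Proposition \ref{one}(i), which also give $w(b_n)=0$. If the claim holds for $j$, then Theorem \ref{perp}(ii) applies at $m=s_j$. With (\ref{rec}), it gives $w(b_j)=0$ and, if $j\ge1$, the claim for $j-1$.

So $w$ is alternately zero and positive at the points $b_n<s_{n-1}<b_{n-1}<\dots<s_0<b_0$. As $W(\theta,s,s)$ increases to $w(s)$, the same is true for all large $\theta$.

\medskip\noindent{\it Proof of (ii).}
Take $m=s_0$, and put $\theta_*=0$ if $s_0\ge b_0(0)$. By (\ref{rec}), $r(\theta)=W^{q_1}(\theta,s_0)$, which is positive exactly for $\theta>\theta_1$ (with $\inf\emptyset=\infty$). By Theorem \ref{fin}(i), the continuation set is therefore disconnected exactly for $\theta_1<\theta\le\theta_*$. Any finite $\theta$ in this range satisfies $b_1(\theta)<s_0<a(\theta)\le b_0(\theta)$.

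Conversely, (\ref{crit}) implies $\theta_1<\infty$ and $s_0<b_0(\theta_1)$. If $\theta_1=0$, then $\theta_*>0$ by Theorem \ref{fin}(i). If $\theta_1>0$, then $W(\cdot,\cdot,s_0)$ and $W^{q_0}$ both vanish on $[0,\theta_1]\times\{s_0\}$. Lemma \ref{comp} gives $D(\theta_1,s_0)=(s_0,b_0(\theta_1)]$, and Lemma \ref{geo}(iii) gives $\theta_*>\theta_1$.

\medskip\noindent{\it Proof of (iii).}
We show that $b_1(\theta)<b_0(\theta)$ for small $\theta>0$. For $\xi>0$ put
\[
x_\xi=K\exp\big(-\xi\sqrt{\theta\log(1/\theta)}\,\big).
\]
For a geometric Brownian motion with volatility $\sigma$ and transition density $f_t$, the log-normal formula for $f_t$ yields
\begin{equation}\label{lt}
\ee_{x_\xi}L_\theta=\sigma^2K^2\int_0^\theta f_t(x_\xi,K)\,\dd t=\theta^{\frac12+\frac{\xi^2}{2\sigma^2}+o(1)},\qquad\theta\downarrow0 .
\end{equation}
For the lower bound in (\ref{lt}), integrate over $[(1-\varepsilon)\theta,\theta]$ and then let $\varepsilon\downarrow0$.

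Choose $\sigma_0<\xi<\eta<\sigma_1$. In the regime $q_1$, waiting until maturity gives
\[
W^{q_1}(\theta,x_\eta)\ge\tfrac12e^{-(\alpha+\lambda)\theta}\,\ee_{x_\eta}L_\theta-(\alpha+|\mu_1|)K\theta .
\]
By (\ref{lt}) this is positive for small $\theta$, so $b_1(\theta)<x_\eta$.

In the regime $q_0$, we have $h\ge(\alpha\wedge\mu_0)K>0$ on $(0,K]$. Hence $W^{q_0}(\theta,x_\xi)\le\frac12\ee_{x_\xi}L_\theta=o(\theta)$. For fixed $\theta$, the function $\tilde u=R(\cdot,x_\eta)\one_{[x_\eta,x_\xi]}$ is non-negative and $C^1$ on $(0,x_\xi]$, with $\cL\tilde u\le h$ away from $x_\eta$. So it is a supersolution there. By (\ref{R}), $\tilde u(x_\xi)$ is at least a fixed positive multiple of $(x_\xi-x_\eta)^2$, which is of order $\theta\log(1/\theta)$. For small $\theta$, Lemma \ref{comp} therefore gives $W^{q_0}(\theta,x_\eta)\le\tilde u(x_\eta)=0$. Thus $b_1(\theta)<x_\eta\le b_0(\theta)$.

Since $b_0(0)=K$, every $s_0<K$ close enough to $K$ equals $b_0(\theta)$ for such a small $\theta$. By continuity and strict monotonicity, (\ref{crit}) holds for $\theta'$ slightly below $\theta$. Finally $s_0>b_0(\infty)$, so $D(\infty,s_0)=\emptyset$ by Theorem \ref{perp}(iii). \qed

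\section{Numerical Examples and Discussion}\label{disc}

Suppose that the coefficients depend on the running minimum only. For each regime, let $\beta^-<0<\beta^+$ be the roots of $\frac12\sigma^2\beta(\beta-1)+\mu\beta=\alpha+\lambda$. Then $\psi(s)=(s/K)^{\beta^+}$ and $\phi(s)=(s/K)^{\beta^-}$, and (\ref{beq}) becomes
\begin{equation}\label{bconst}
\int_b^K\big(\alpha(K-z)+\mu z\big)\Big(\frac Kz\Big)^{\beta^+}\frac{\dd z}{z}=\frac{\sigma^2K}{2}.
\end{equation}
For $m<K$, equation (\ref{ode}) reads
\[
m\,w'(m)=\beta^-w(m)-\frac{2}{\sigma^2}\int_m^{a_{p_m}(m,w(m))}\big(\alpha(K-z)+\mu z\big)\Big(\frac mz\Big)^{\beta^+}\frac{\dd z}{z},
\]
with all parameters evaluated at $m$.

The kernels in (\ref{volt}) are explicit too. Let $\nu=\mu-\sigma^2/2$ and $x=\log(s/m)>0$, and let $n_t$ be the centred normal density with variance $\sigma^2t$. Then $\tau_m$ has density $(x/t)\,n_t(x+\nu t)$. On $\{t<\tau_m\}$, the variable $\log(X_t/m)$ has density
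\[
n_t(y-x-\nu t)-e^{-2\nu x/\sigma^2}n_t(y+x-\nu t),\qquad y>0.
\]

As a check, take the example of \cite[Section 3]{AZ}, where $K=17000$, $\alpha=5\%$, $s_0=15000$, $q_0=(30\%,20\%,0)$ and $q_1=(0,35\%,100)$. Equation (\ref{bconst}) gives $b_{q_1}\approx14660$. Then $w(s_0)\approx0.52$ and $a\approx15030$, in agreement with the stopping levels reported there.

For an example with two triggers, let $\mu=\alpha$ and $\lambda=0$. With $\gamma=2\alpha/\sigma^2$, we have
\[
b_p=\frac{\gamma K}{1+\gamma},\qquad R(s,c)=K\Big(\frac{\gamma\,(s/c)+(s/c)^{-\gamma}}{1+\gamma}-1\Big)\quad(s\le K).
\]
Take $K=100$, $s_0=70$, $s_1=55$, and $\gamma=4,2,1$ in the regimes $q_0,q_1,q_2$. For $\alpha=8\%$, the volatility rises from $20\%$ to about $28\%$, and then to $40\%$. We find $w(55)\approx0.455$, $w(70)\approx0.234$ and, to one decimal place,
\[
\{s:w(s)=0\}=(0,50]\cup[58.8,\,66.7]\cup[72.4,\,80].
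\]
Suppose that the price stands at a running minimum of $71$. The holder of the perpetual put waits, and exercises if the price recovers to $72.4$ before touching $70$. If it touches $70$ first, she waits for a further fall to $66.7$.

Two-sided exercise sets do not depend on jumps in the profile. In the last example, $0<w(71)<R(71,80)$ for the regime $q_0$. Smooth the two jumps of the volatility over short intervals around the triggers. By Lemma A.1, both strict inequalities survive if these intervals are short enough. Theorem \ref{perp}(ii) then gives $D(\infty,71)=[a,80]$ with $71<a<80$ for a $C^\infty$ profile.

Finally, the perpetual rule can differ qualitatively from the rule for a put that expires. Under the assumptions of Theorem \ref{cons}(iii), the perpetual holder never exercises before the trigger. With a finite maturity, an exercise set appears as a single point when the remaining time falls to $\theta_*$. It then widens in both directions, and it stays separated from the trigger until the remaining time falls to $\theta_1$.

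\section*{Appendix}

We construct the price process and prove the continuity properties used above.

Let $\hat B$ be a standard Brownian motion, $\hat S_v=se^{\hat B_v}$ and $\hat M_v=m\wedge\min_{[0,v]}\hat S$. Write $(\hat\mu_v,\hat\sigma_v,\hat\lambda_v)=p_{\hat M_v}(\hat S_v)$, and put $T_v=\int_0^v\hat\sigma_t^{-2}\,\dd t$. Let $\mathcal E$ be the stochastic exponential of $\int(\hat\mu/\hat\sigma^2-\frac12)\,\dd\hat B$, which is a martingale by (R1).

Under the measure with density process $\mathcal E$, the process $S_t=\hat S_{T^{-1}(t)}$ solves (\ref{sde}). Conversely, run the logarithm of any solution on the clock of its quadratic variation, and remove the bounded drift by Girsanov's theorem. This recovers the above construction. So the solution is unique in law, and its law is Borel in $(s,m)$. The strong Markov property follows from this uniqueness in the usual way.

The time change is continuous and strictly increasing, so it identifies the stopping times of $S$ with those of $\hat B$. Put
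\[
\hat Q_v=\int_0^v(\alpha+\hat\lambda)\,\dd T,\qquad
\hat G_v=e^{-\hat Q_v}g(\hat S_v)+\int_0^ve^{-\hat Q}\,\hat\lambda\,g(\hat S)\,\dd T .
\]
For finite $\theta$ and any finite $H\ge C^2\theta$, we have $T^{-1}(\theta)\le H$ and
\begin{equation}
V(\theta,s,m)=\sup_\rho\ee\big[\mathcal E_H\,\hat G_{\rho\wedge T^{-1}(\theta)}\big],\tag{A.1}
\end{equation}
where $\rho$ runs over all stopping times of $\hat B$.

\medskip\noindent{\bf Lemma A.1.}
{\it For every profile and every $m>0$, the function $V(\cdot,\cdot,m)$ is continuous on $[0,\infty]\times[m,\infty)$. Every profile is an almost everywhere limit of step profiles. If profiles $p^i$ converge almost everywhere to a profile $p$, then their values satisfy $V^i(\theta,m,m)\to V(\theta,m,m)$ for every $m$, uniformly in $\theta\in[0,\infty]$.}

\begin{proof}
The regimes form a separable metrisable space. Fix a finite measure on $(0,\infty)$ equivalent to Lebesgue measure. A profile is a limit in measure of profiles with finitely many values, and Borel sets can be approximated in measure by finite unions of intervals. Passing to a subsequence gives the second assertion.

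Since $G_t-G_\theta\le Ke^{-\alpha\theta}$ for $t\ge\theta$, we have $0\le V(\infty,s,m)-V(\theta,s,m)\le Ke^{-\alpha\theta}$ for every profile. It is therefore enough to prove that $V^i(\theta_i,x_i,m)\to V(\theta,s,m)$ when $\theta_i\to\theta<\infty$, in each of the following two situations:
\begin{itemize}
\item[(a)] $p^i\to p$ almost everywhere, and $x_i=s=m$;
\item[(b)] $p^i=p$, and $m\le x_i\to s$.
\end{itemize}
We use the same $\hat B$ for all $i$. We claim that, for each $v>0$,
\begin{equation}
(\hat\mu^i_v,\hat\sigma^i_v,\hat\lambda^i_v)\to(\hat\mu_v,\hat\sigma_v,\hat\lambda_v)\quad\text{in probability}.\tag{A.2}
\end{equation}
The variable $\Lambda=\min_{[0,v]}e^{\hat B}$ has a density. In situation (a), $\hat M_v=m\Lambda$, and (A.2) follows. In situation (b), the event $\{s\Lambda=m\}$ is null. On $\{s\Lambda>m\}$ we eventually have $\hat M^i_v=m$, and the coefficients of $p_m$ are continuous. On $\{s\Lambda<m\}$ we eventually have $\hat M^i_v=x_i\Lambda$. By Lusin's theorem, $p_{x_i\Lambda}\to p_{s\Lambda}$ in probability, which again gives (A.2).

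Fix $H\ge C^2\sup_i\theta_i$. By (R1) and dominated convergence, (A.2) holds in $L^2(\dd v\otimes\dd\pp)$ on $[0,H]$. Hence $T^i\to T$ and $\hat G^i\to\hat G$ uniformly on $[0,H]$, in probability. The inverse clocks are Lipschitz with constant $C^2$, so $(T^i)^{-1}(\theta_i)\to T^{-1}(\theta)$ in probability. Also $\mathcal E^i_H\to\mathcal E_H$ in probability, and hence in $L^1$ by Scheff\'e's lemma. By (A.1),
\[
|V^i(\theta_i,x_i,m)-V(\theta,s,m)|\le K\,\ee|\mathcal E^i_H-\mathcal E_H|
+\ee\Big[\mathcal E_H\sup_v\big|\hat G^i_{v\wedge(T^i)^{-1}(\theta_i)}-\hat G_{v\wedge T^{-1}(\theta)}\big|\Big].
\]
The supremum is at most $K$, and it tends to zero in probability because $\hat G$ is continuous. So both terms tend to zero.
\end{proof}

\end{document}
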